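# Bayesian Classifiers Have Finite Effective VC Dimension at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian classifier predicts by a vote in which a hypothesis with $r$ training errors has its prior weight multiplied by $C^r$. Cristianini, Shawe-Taylor and Sykacek showed that, if all dichotomies are equally likely a priori, this vote reproduces any labelling with margin $\gamma=(1-C)/(1+C)$, even when a typical voter is barely better than chance. We ask how many random labels it can reproduce when the voters come from a class of VC dimension $d$. Arbitrary votes can reproduce any number, already for $d=2$. We prove that for the Bayesian vote the answer, in the worst case over priors, is $\min\{\Theta(d/\gamma^2),\,2^{\Theta(d)}\}$. The main step is an anti-concentration inequality for the vote that holds for every prior and every $C$. It follows that the difference between the training error and the true error tends to zero, with no assumption on the margins, the prior, the temperature or the data distribution. This last statement requires a slight randomisation of the sample size, and we show that it is false without one.

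## 1 Introduction

The usual explanation of why voting methods resist overfitting is that they produce large margins [14]. Some explanation is needed, because a vote can be far more expressive than its voters. Thresholds on the line and their negations have VC dimension two, yet their weighted votes realise every labelling of every finite set. Adaboost will find such a vote even if the labels are coin tosses.

Cristianini, Shawe-Taylor and Sykacek [3] brought Bayesian classifiers into this picture, alongside Adaboost and Support Vector Machines. Their Theorem 3.7 computes the margin under a prior that makes all labellings of the $\ell$ training points equally likely. Whatever the labels, every point gets the margin $\gamma=(1-C)/(1+C)$. For the value $C\approx 1-2/\sqrt\ell$ that they recommend, a hypothesis drawn from the posterior has training error close to one half, while the vote makes no errors at all.

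In that example the memorising is done by the vote and not by the voters. It is therefore natural to ask whether a rich base class is needed. Can a Bayesian classifier, like Adaboost, memorise arbitrarily many labels using a class of fixed VC dimension?

Existing analyses do not answer this. The sharpest margin bounds [9, 10] count every training point with margin below some $\theta$ as an error, and are vacuous when $\theta$ is below $\sqrt{d/\ell}$. PAC-Bayesian bounds for votes [6] go through the first two moments of the margin, the simplest giving twice the error of a random voter. Freund, Mansour and Schapire [5] study exactly the exponentially weighted vote, but let it abstain when the vote is close. Recent work on the role of the temperature [11, 18] concerns the randomised classifier, and the inconsistency examples of Grünwald and Langford [7] use a class of infinite VC dimension. What is missing is a bound on how often the vote is close.

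In this paper we prove such a bound and use it to answer the question. A Bayesian vote over a class of VC dimension $d$ can memorise about $d/\gamma^2$ random labels. This capacity grows as the temperature rises, but it stops growing at $2^{\Theta(d)}$. At the temperature recommended in [3], VC dimension of order $\log\ell$ is necessary and sufficient for memorising $\ell$ labels.

We then deduce a generalization bound with no margin term. For any data distribution, and a sample size that fluctuates by about $\sqrt\ell$ around $\ell$, the expected absolute difference between the training error and the true error is

$$O\Big(\min\{1/\gamma,\ 2^{O(d)}\log\ell\}\,\sqrt{d/\ell}\Big).$$

To our knowledge it was not known that this difference tends to zero. We finish with examples showing the limits of these results.

## 2 Bayesian Voting

Let $H$ be a class of functions from $X$ to $\{-1,1\}$ with VC dimension at most $d$, where $d\ge1$. Let $P$ be a prior on $H$, with $f(x)$ jointly measurable in $f$ and $x$. Fix $C=e^{-\sigma}\in(0,1)$ and put

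$$\gamma=\frac{1-C}{1+C}.$$

We think of $1/\sigma$ as a temperature, so a hot posterior has small $\gamma$. Given examples $(x_i,y_i)$, the posterior is

$$dQ(f)\ \propto\ C^{\#\{i:\,f(x_i)\ne y_i\}}\,dP(f)\ \propto\ \prod_i\big(1+\gamma y_if(x_i)\big)\,dP(f).$$

The vote is $F(x)=\int f(x)\,dQ(f)$, and the Bayesian classifier is $\operatorname{sgn}F$. We take $\operatorname{sgn}0=0$ and measure the loss by $(1-y\operatorname{sgn}F(x))/2$, so a tie counts as half an error. The training error is written $\widehat{\mathrm{er}}$, and the error under a distribution $D$ is written $\mathrm{er}$.

Neither the prior nor the likelihood is assumed to be correct. The letter $K$ denotes an absolute constant whose value may change from line to line. Functions are applied to vectors coordinatewise.

## 3 Bayesian Classifiers on Random Labels

The effective VC dimension of [3] is a fat shattering dimension at the scale of the margin. We use the term in a sense closer to that of Vapnik, Levin and Le Cun [16], who measure capacity by training the machine on noise.

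Fix points $x_1,\dots,x_\ell$, and write $f_i=f(x_i)$ and $F_i=F(x_i)$. Until Section 3.4 the label vector $y$ is uniform on $\{-1,1\}^\ell$, and $\mathbb E$ is the average over $y$. We have

$$\frac12-\widehat{\mathrm{er}}=\frac1{2\ell}\langle y,\operatorname{sgn}F\rangle. \tag{1}$$

**Definition 3.1** *The* effective VC dimension *$d_{\rm eff}(d,C)$ is the supremum of those $\ell$ for which some class of VC dimension at most $d$, some prior on it and some $\ell$ points give $\mathbb E\,\widehat{\mathrm{er}}\le1/4$.*

The VC dimension will enter through two classical results. The first is Haussler's packing bound, and the second follows from Dudley's chaining argument.

**Theorem 3.2** [8] *For every probability measure $\omega$ on the points and every $0<\epsilon<1$, there is a set of at most $e(d+1)(2e/\epsilon)^d$ members of $H$ such that each $f\in H$ disagrees with one of them on a set of $\omega$-measure at most $\epsilon$.*

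**Theorem 3.3** [4, Chapters 3 and 4] *Let $R(y)=\max_{f\in H}|\langle y,f\rangle|$. Then $\mathbb ER\le K\sqrt{d\ell}$.*

Throughout the paper we write

$$N_d=16e(d+1)(32e)^d.$$

### 3.1 A Cold Posterior

We first describe how the posterior responds to a change of one label. Covariances are taken under $Q$, and so depend on $y$. Put

$$\Gamma_{ij}=\operatorname{Cov}(f_i,f_j),\qquad v_i=\Gamma_{ii}=1-F_i^2,\qquad V=\sum_iv_i.$$

Since $\int|f_j-F_j|\,dQ=v_j$, every bounded function $g$ on $H$ satisfies

$$|\operatorname{Cov}(g,f_j)|\le v_j\sup|g|,\qquad\text{and in particular}\qquad|\Gamma_{ij}|\le\min\{v_i,v_j\}. \tag{2}$$

For a function $G$ of the labels, let $G^j$ be its value after $y_j$ is flipped, and let $\Delta_jG=G-G^j$. Flipping preserves the distribution of $y$, so

$$2\,\mathbb E[y_jG]=\mathbb E[y_j\Delta_jG]. \tag{3}$$

**Lemma 3.4** *There are numbers $\kappa_j=\kappa_j(y)\ge\gamma/2$ such that*

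$$y_j\Delta_jF_i=\kappa_j\Gamma_{ij}\quad\text{for all }i,j. \tag{4}$$

*If $\gamma\le1/8$, then $\gamma\le\kappa_j\le3\gamma$, and for all $i,j,k$,*

$$|\Delta_jF_i|\le3\gamma v_i,\qquad|\Delta_jv_i|\le6\gamma v_i,\qquad|\Delta_j\Gamma_{ik}|\le8\gamma\sqrt{v_jv_k}. \tag{5}$$

**Proof:** Let $\beta=2\gamma/(1+\gamma^2)$ and $\bar f_i=f_i-F_i$. Flipping $y_j$ multiplies the weight of $f$ by $(1-\gamma y_jf_j)/(1+\gamma y_jf_j)$, which is proportional to $1-\beta y_jf_j$. After normalising,

$$\frac{dQ^j}{dQ}=1-y_j\kappa_j\bar f_j,\qquad\text{where}\quad\kappa_j=\frac{\beta}{1-\beta y_jF_j}.$$

This gives (4). The bounds on $\kappa_j$ follow from $2\gamma/(1+\gamma)^2\le\kappa_j\le2\gamma/(1-\gamma)^2$.

The first inequality in (5) follows from (2) and (4), and the second from $|\Delta_jv_i|\le2|\Delta_jF_i|$. For the third, the same density gives

$$\Delta_j\Gamma_{ik}=y_j\kappa_j\int\bar f_i\bar f_j\bar f_k\,dQ+\kappa_j^2\,\Gamma_{ij}\Gamma_{kj}.$$

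As $|\bar f_i|\le2$, the Cauchy–Schwarz inequality bounds this in absolute value by $(6\gamma+9\gamma^2)\sqrt{v_jv_k}$. ■

**Lemma 3.5** *For every prior and every $C$, we have $\gamma\,\mathbb EV\le4\,\mathbb ER$.*

**Proof:** The vote is an average of members of $H$, so $|\langle y,F\rangle|\le R$. By (3) and (4),

$$\mathbb ER\ge\mathbb E\langle y,F\rangle=\frac12\,\mathbb E\sum_j\kappa_jv_j\ge\frac\gamma4\,\mathbb EV.\qquad■$$

This calculation is a form of the identity relating energy and overlap in spin glasses [15]. It says that when $\gamma$ is much larger than $\sqrt{d/\ell}$, the committee is nearly unanimous at most points. Caponnetto and Rakhlin [2] proved a related statement for near-minimisers of the empirical risk.

Since $|\operatorname{sgn}t-t|\le1-t^2$ on $[-1,1]$, we obtain

$$\mathbb E|\langle y,\operatorname{sgn}F\rangle|\le\mathbb ER+\mathbb EV\le\frac K\gamma\sqrt{d\ell}. \tag{6}$$

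### 3.2 Towards a Bound at Every Temperature

Inequality (6) is trivial when $\gamma\le1/\sqrt\ell$. At such temperatures the committee can be divided at every point. We will show that it is seldom divided so evenly that one label decides the outcome.

The reason is that an undecided point must be correlated with many others. By (4), the total squared influence of the labels on $F_i$ is governed by

$$s_i=\sum_j\Gamma_{ij}^2.$$

The next lemma says that few undecided points have small $s_i$. It is an analogue of the Caro–Wei bound on the sum of the reciprocal degrees of a graph [1].

**Lemma 3.6** *Let $U=\{i:v_i\ge1/2\}$. For every $y$,*

$$\sum_{i\in U}\frac1{s_i}\le N_d.$$

**Proof:** Assume that $U$ is not empty. Call the sum $\Omega$, and define a probability measure on $U$ by $\omega_i=1/(\Omega s_i)$. Map $f$ to $\tilde f=(\sqrt{\omega_i}f_i)_{i\in U}$. Under $Q$ this vector has covariance matrix $\tilde\Gamma_{ij}=\sqrt{\omega_i\omega_j}\,\Gamma_{ij}$, whose trace is at least $1/2$.

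Theorem 3.2 with $\epsilon=1/16$ gives at most $N_d/16$ vectors such that every $\tilde f$ is within squared distance $1/4$ of one of them. Let $\Pi$ be the orthogonal projection onto their span. Then

$$\operatorname{tr}\big((I-\Pi)\tilde\Gamma\big)\le\int\|(I-\Pi)\tilde f\|^2\,dQ\le\frac14.$$

Hence $\operatorname{tr}(\Pi\tilde\Gamma)\ge1/4$, and Cauchy–Schwarz gives

$$\frac1{16}\le\big(\operatorname{tr}\Pi\tilde\Gamma\big)^2\le\frac{N_d}{16}\sum_{i,j\in U}\tilde\Gamma_{ij}^2.$$

On the other hand, using $2/(s_is_j)\le s_i^{-2}+s_j^{-2}$ and the symmetry of $\Gamma$,

$$\sum_{i,j\in U}\tilde\Gamma_{ij}^2=\frac1{\Omega^2}\sum_{i,j\in U}\frac{\Gamma_{ij}^2}{s_is_j}\le\frac1{\Omega^2}\sum_{i\in U}\frac{s_i}{s_i^2}=\frac1\Omega.\qquad■$$

We now come to the central estimate. In Malliavin calculus one bounds the density of a random variable by integrating by parts along its gradient, divided by the squared length of that gradient [12]. We use a discrete version of this device for all the $F_i$ at once. Lemma 3.6 controls the sum of the denominators, and Lemma 3.5 controls the error terms.

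**Theorem 3.7** *For every prior, every $C$ and every $\theta\ge\gamma$,*

$$\mathbb E\sum_iv_i\,\mathbf 1[\,|F_i|\le\theta\,]\ \le\ K\,\frac{\min\{1,N_d\theta\}}{\gamma}\,\sqrt{d\ell}.$$

**Proof:** Lemma 3.5 gives the bound $K\sqrt{d\ell}/\gamma$, which also settles the case $\theta\ge10^{-3}$. Assume therefore that $\gamma\le\theta<10^{-3}$. If the prior is concentrated on one labelling of the points there is nothing to prove. Otherwise $V>0$ for every $y$. Put

$$T=\{i:|F_i|\le\theta\}\subseteq U,\qquad r_i=s_i+\gamma V.$$

It suffices to show that $\mathbb E|T|\le KN_d(\theta/\gamma)\,\mathbb ER$.

Let $\psi$ be the odd function that rises linearly from $0$ to $1$ on $[0,4\theta]$, falls linearly to $0$ on $[4\theta,1/2]$, and vanishes beyond $1/2$. Its slope is everywhere at least $-3$. By (5) a flip moves $F_i$ by at most $3\gamma\le3\theta$. For $i\notin U$ we have $|F_i|>1/\sqrt2$, and so

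$$\psi(F_i)=\psi(F_i^j)=0\qquad\text{for all }i\notin U\text{ and all }j. \tag{7}$$

Define the vector $u$ by

$$u_j=\sum_i\psi(F_i)\,\frac{\Gamma_{ij}}{r_i}.$$

By (2), (7) and Lemma 3.6,

$$\langle y,u\rangle=\sum_{i\in U}\frac{\psi(F_i)}{r_i}\operatorname{Cov}\big(f_i,\langle y,f\rangle\big)\le N_dR.$$

Now apply (3) to each $u_j$, using the product rule $\Delta_j(GG')=(\Delta_jG)G'+G^j\Delta_jG'$. We get

$$\mathbb E[\Sigma_1+\Sigma_2]\le2N_d\,\mathbb ER, \tag{8}$$

where

$$\Sigma_1=\sum_{i\in U}\sum_jy_j\,\Delta_j\psi(F_i)\,\frac{\Gamma_{ij}}{r_i},\qquad\Sigma_2=\sum_{i\in U}\sum_jy_j\,\psi(F_i^j)\,\Delta_j\Big(\frac{\Gamma_{ij}}{r_i}\Big).$$

Consider $\Sigma_1$ first. By (4), its $(i,j)$ term is $\kappa_j\Gamma_{ij}^2/r_i$ times the average slope of $\psi$ between $F_i$ and $F_i^j$. That slope equals $1/(4\theta)$ when $i\in T$, and is always at least $-3$. Since $\gamma\le\kappa_j\le3\gamma$, $s_i\le r_i$ and $|U|\le2V$,

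$$\Sigma_1\ge\frac\gamma{4\theta}\sum_{i\in T}\frac{s_i}{r_i}-18\gamma V. \tag{9}$$

To bound $\Sigma_2$, note that $\sqrt{r_i}$ is the Euclidean length of $(\Gamma_{i1},\dots,\Gamma_{i\ell},\sqrt{\gamma V})$. By (5) we have $|\Delta_j\sqrt V|\le|\Delta_jV|/\sqrt V\le6\gamma\sqrt V$. The triangle inequality, (5) and $r_i\ge\gamma V$ then give

$$\epsilon_{ij}:=\frac{|\Delta_j\sqrt{r_i}|}{\sqrt{r_i}}\le8\gamma\sqrt{\frac{v_jV}{r_i}}+6\gamma\le8\sqrt\gamma+6\gamma<0.26.$$

It follows that $r_i^j\ge r_i/2$ and $|\Delta_j(1/r_i)|\le5\epsilon_{ij}/r_i$. Using (5) with $k=j$,

$$\Big|\Delta_j\Big(\frac{\Gamma_{ij}}{r_i}\Big)\Big|\le\frac{|\Delta_j\Gamma_{ij}|}{r_i^j}+|\Gamma_{ij}|\,\Big|\Delta_j\frac1{r_i}\Big|\le\frac{16\gamma v_j+5|\Gamma_{ij}|\,\epsilon_{ij}}{r_i}.$$

We have $\sum_j|\Gamma_{ij}|\sqrt{v_j}\le\sqrt{s_iV}$ by Cauchy–Schwarz, and $\sum_j|\Gamma_{ij}|\le V$ by (2). Hence $\sum_j|\Gamma_{ij}|\epsilon_{ij}\le14\gamma V$. Summing over $j$ and then over $i\in U$,

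$$|\Sigma_2|\le86\gamma V\sum_{i\in U}\frac1{r_i}\le86N_d\gamma V. \tag{10}$$

Combining (8), (9) and (10) with Lemma 3.5 gives

$$\mathbb E\sum_{i\in T}\frac{s_i}{r_i}\le KN_d\,\frac\theta\gamma\,\mathbb ER.$$

Finally,

$$|T|=\sum_{i\in T}\frac{s_i+\gamma V}{r_i}\le\sum_{i\in T}\frac{s_i}{r_i}+N_d\gamma V,$$

and the last term has expectation at most $4N_d\,\mathbb ER$. ■

For fixed $d$, then, only a fraction $O(1/\sqrt\ell)$ of the points have a vote as close as $\gamma$, when $\gamma\le1/2$. Under the uninformative prior of [3], every point does.

### 3.3 The Effect on the Training Error

Theorem 3.7 bounds the mean training error almost directly. To bound its fluctuations we need one more lemma. A plain second moment calculation would lose too much, because on rare occasions all the votes are close at once (see Section 4.2). We therefore normalise before applying the second moment identity for the discrete Skorokhod integral [13], which we rederive in the proof.

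**Lemma 3.8** *Let $A\ge1$ and $0<\eta\le1$. Let $u_i$ and $b_i\in[0,1]$ be functions of $y$ such that, for all $y,i,j$,*

$$|u_i|\le Ab_i,\qquad|\Delta_ju_i|\le A\eta\,b_i,\qquad b_i^j\le e^{A\eta}b_i.$$

*Put $B=\sum_ib_i$. Then $\mathbb E|\langle y,u\rangle|\le K_A\big(\sqrt{\mathbb EB}+\eta\,\mathbb EB\big)$, where $K_A$ depends only on $A$.*

**Proof:** We may assume $\mathbb EB>0$. Put $G=B+\mathbb EB$, $w=u/\sqrt G$ and $\bar w_i=(w_i+w_i^i)/2$. One flip changes $b_i$ and $G$ by factors between $e^{-A\eta}$ and $e^{A\eta}$. Therefore

$$|\bar w_i|\le K_A\frac{b_i}{\sqrt G},\qquad|\Delta_jw_i|+|\Delta_j\bar w_i|\le K_A\,\eta\,\frac{b_i}{\sqrt G}.$$

As $w_i-\bar w_i=\Delta_iw_i/2$, this gives $|\langle y,w-\bar w\rangle|\le K_A\eta B/\sqrt G$.

The function $\bar w_i$ does not depend on $y_i$. For $i\ne j$ we can thus write $\bar w_i=a+a'y_j$ and $\bar w_j=c+c'y_i$, with coefficients that depend on neither $y_i$ nor $y_j$. Then $\mathbb E[y_iy_j\bar w_i\bar w_j]=\mathbb E[a'c']$, where $|a'|=|\Delta_j\bar w_i|/2$ and $|c'|=|\Delta_i\bar w_j|/2$. Expanding $\langle y,\bar w\rangle^2$ and using $\sum_ib_i^2\le B\le G$, we obtain

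$$\mathbb E\langle y,w\rangle^2\le K_A\,\mathbb E\Big[\frac BG+\frac{\eta^2B^2}G\Big]\le K_A\big(1+\eta^2\,\mathbb EB\big).$$

The result follows from $(\mathbb E|\langle y,u\rangle|)^2\le\mathbb EG\cdot\mathbb E\langle y,w\rangle^2$ and $\mathbb EG=2\,\mathbb EB$. ■

**Theorem 3.9** *For every prior on a class of VC dimension at most $d$, every $C$, and every $\ell$ points with uniformly random labels,*

$$0\le\frac12-\mathbb E\,\widehat{\mathrm{er}}\le K\min\Big\{\frac1\gamma,\ N_d\Big\}\sqrt{\frac d\ell},$$

$$\mathbb E\Big|\frac12-\widehat{\mathrm{er}}\Big|\le K\min\Big\{\frac1\gamma,\ N_d\log(2\ell)\Big\}\sqrt{\frac d\ell}.$$

**Proof:** By (3),

$$2\,\mathbb E\langle y,\operatorname{sgn}F\rangle=\mathbb E\sum_iy_i\,\Delta_i\operatorname{sgn}F_i,$$

and by (4) each term lies in $[0,2]$. With (1) this proves the lower bound. Both upper bounds with the factor $1/\gamma$ follow from (6), so we may assume $\gamma\le1/8$.

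The $i$-th term above vanishes unless $|F_i|\le3\gamma$, and in that case $v_i\ge1/2$. Theorem 3.7 with $\theta=3\gamma$ now completes the first statement.

For the second statement we split the sign function into scales. Let $\phi_\theta(t)$ be $t/\theta$ truncated to $[-1,1]$. Put $\theta_0=\min\{1,\gamma\sqrt\ell\}$ and $\theta_k=2^{-k}\theta_0$. Choose $J$ so that $\gamma\le\theta_J<2\gamma$, which gives $J\le\frac12\log_2\ell$. Then

$$\operatorname{sgn}=\phi_{\theta_0}+\sum_{k=0}^Jg_k,$$

where $g_k=\phi_{\theta_{k+1}}-\phi_{\theta_k}$ for $k<J$, and $g_J=\operatorname{sgn}-\phi_{\theta_J}$.

If $\theta_0=1$, then $|\langle y,\phi_{\theta_0}(F)\rangle|=|\langle y,F\rangle|\le R$. Otherwise Lemma 3.8 with $b_i=1$, $\eta=1/\sqrt\ell$ and $A=3$ gives $\mathbb E|\langle y,\phi_{\theta_0}(F)\rangle|\le K\sqrt\ell$.

For each $k\le J$ we apply Lemma 3.8 with

$$u_i=g_k(F_i),\qquad b_i=v_i\,e^{-|F_i|/\theta_k},\qquad\eta=\gamma/\theta_k\in[\gamma,1].$$

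Its hypotheses hold with an absolute constant $A$, as follows.

- We have $|g_k(t)|\le(1-t^2)\,\mathbf 1[\,|t|\le\theta_k]$, so $|u_i|\le e\,b_i$.
- By (5), $b_i^j\le(1+6\gamma)e^{3\eta}b_i\le e^{9\eta}b_i$.
- For $k<J$ the function $g_k$ is $(1/\theta_k)$-Lipschitz, so $|\Delta_ju_i|\le3\eta v_i\mathbf 1[\,|F_i|\le4\theta_k]\le3e^4\eta\,b_i$.
- For $k=J$ we have $\eta>1/2$, so $|\Delta_ju_i|\le e(b_i+b_i^j)\le K\eta\,b_i$.

Since $e^{-|t|/\theta}\le\sum_{p\ge1}e^{1-p}\,\mathbf 1[\,|t|\le p\theta]$, Theorem 3.7 gives $\eta\,\mathbb EB\le KN_d\sqrt{d\ell}$. Also $B\le\ell$. Each of the $J+1$ scales therefore contributes at most $KN_d\sqrt{d\ell}$ to $\mathbb E|\langle y,\operatorname{sgn}F\rangle|$, and (1) finishes the proof. ■

### 3.4 From Random Labels to Generalization

For a general algorithm, failure to fit random labels says nothing about real data. Here it does, because Theorem 3.9 holds for every prior. We will see that training on a random half of a real sample is the same as training on random labels, with another prior and at twice the temperature.

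The sample size $n$ will have the binomial distribution $\mathrm{Bin}(2\ell,1/2)$, so that typically $n=\ell+O(\sqrt\ell)$. The prior and $C$ may depend on $\ell$, but not on $n$ or on the examples. Averages over an empty sample are taken to be zero.

**Theorem 3.10** *Let $D$ be any distribution on $X\times\{-1,1\}$, let $P$ be any prior on a class of VC dimension at most $d$, and let $C\in(0,1)$. Train the Bayesian classifier on $n\sim\mathrm{Bin}(2\ell,1/2)$ independent examples from $D$. Then*

$$\mathbb E\,|\mathrm{er}-\widehat{\mathrm{er}}|\le K\min\Big\{\frac1\gamma,\ N_d\log(2\ell)\Big\}\sqrt{\frac d\ell}, \tag{11}$$

*and $|\mathbb E[\mathrm{er}-\widehat{\mathrm{er}}]|$ satisfies the same bound without the logarithm. Moreover, for every $\theta\ge\gamma$,*

$$\mathbb E\int(1-F^2)\,\mathbf 1[\,|F|\le\theta\,]\,dD\le K\,\frac{\min\{1,N_d\theta\}}\gamma\sqrt{\frac d\ell}, \tag{12}$$

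*and the same holds with the training sample in place of $D$.*

**Proof:** Draw $2\ell$ independent examples $(x_j,y_j)$ and independent uniform signs $\xi_j$. Train on the examples with $\xi_j=1$. This produces a sample with the required distribution.

To each $f$ associate the vector $g\in\{-1,1\}^{2\ell}$ with $g_j=y_jf(x_j)$. These vectors form a class of VC dimension at most $d$. The number of training errors of $f$ is

$$\sum_j\frac{1+\xi_j}2\cdot\frac{1-g_j}2=\frac12\#\{j:g_j\ne\xi_j\}+\frac12\#\{j:g_j=-1\}+\frac14\sum_j(\xi_j-1).$$

Condition on the $2\ell$ examples. The last term does not depend on $f$, so it cancels from the posterior. The middle term does not depend on $\xi$, so it can be absorbed into the prior. The posterior of $g$ is therefore of the kind studied above, with random labels $\xi$ and parameter $\sqrt C$. Its vote at the $j$-th point is $y_jF(x_j)$. The quantity $\gamma'=(1-\sqrt C)/(1+\sqrt C)$ satisfies $\gamma/2\le\gamma'\le\gamma$.

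Theorem 3.9 and (1) thus bound both $|\mathbb EZ|$ and $\mathbb E|Z|$, where

$$Z=\sum_j\xi_j\operatorname{sgn}\big(y_jF(x_j)\big).$$

Put $a=1-2\,\mathrm{er}$ and $\hat a=1-2\,\widehat{\mathrm{er}}$. Given $\xi$ and the training sample, the unused examples are independent draws from $D$. Hence

$$Z=n\hat a-(2\ell-n)a+\zeta=2\ell(\mathrm{er}-\widehat{\mathrm{er}})+(n-\ell)(\hat a+a)+\zeta,$$

where $\mathbb E|\zeta|\le\sqrt{2\ell}$. Since $\mathbb E|n-\ell|\le\sqrt{\ell/2}$, we get

$$\mathbb E\,\big|Z-2\ell(\mathrm{er}-\widehat{\mathrm{er}})\big|\le3\sqrt\ell.$$

This proves both claims about the errors.

For (12), let $h$ and $\hat h$ be the averages of the integrand under $D$ and over the training sample. Theorem 3.7, applied to the $2\ell$ points, bounds $\mathbb E[n\hat h+(2\ell-n)h]$. This differs from $\ell\,\mathbb E[\hat h+h]$ by at most $\mathbb E|n-\ell|$. The difference is absorbed into the constant, because $\min\{1,N_d\theta\}\ge\gamma$. ■

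The binomial distribution gives probability at least $1/(K\sqrt\ell)$ to each integer in $[\ell-\sqrt\ell,\ell]$. So (11) and (12) also hold on average over the sample sizes in this window. A learner who is handed exactly $\ell$ examples obtains these guarantees by discarding the last few, the number discarded being uniform on $\{0,\dots,\lfloor\sqrt\ell\rfloor\}$.

The case $\theta=1$ of (12) has a further consequence. The error of a single hypothesis drawn from the posterior differs, on average over the draw, from the error of the vote by at most $\frac12\int(1-F^2)\,dD$. In this setting the usual factor of two between these errors can therefore be replaced, in expectation, by the additive term $K\gamma^{-1}\sqrt{d/\ell}$.

## 4 Examples

We give two constructions. The first shows that both terms in the bound on the effective dimension are needed. The second shows that the sample size in Theorem 3.10 has to be random.

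### 4.1 A small class that memorises

A small random sample from the uninformative prior can imitate it on most labellings. This is the soft covering idea of Wyner [17]. We also close the class under negation, so that the estimate survives as $\gamma$ tends to zero.

**Theorem 4.1** *Let $1\le\ell\le\min\{d/(6\gamma^2),\,2^{d/4}\}$. There is a prior on at most $2^d$ hypotheses on $\ell$ points such that, for all but a fraction $16\cdot2^{-d/4}$ of the labellings, every training point has margin $y_iF_i\ge\gamma/3$.*

**Proof:** Let $p=2^{d-1}$, and draw $h^1,\dots,h^p$ independently and uniformly from $\{-1,1\}^\ell$. Give prior mass $1/(2p)$ to each of the vectors $\pm h^k$, adding the masses of any that coincide.

Fix $y$ and put $t^k_j=y_jh^k_j$. Let $L_0$ and $L_1$ be the even and odd parts of the polynomial $\prod_j(1+\gamma t_j)$. Then

$$y_iF_i=\frac{p^{-1}\sum_kt_i^kL_1(t^k)}{p^{-1}\sum_kL_0(t^k)}.$$

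The monomials in a uniform sign vector are orthonormal. Each summand of the numerator therefore has mean $\gamma$ and second moment at most $(1+\gamma^2)^\ell-1\le\ell\gamma^2e^{\ell\gamma^2}$. Each summand of the denominator has mean $1$ and second moment at most $e^{\ell\gamma^2}$.

By Chebyshev's inequality, the probability that one of the $\ell$ numerators is below $\gamma/2$, or that the denominator is above $3/2$, is at most

$$\frac{4(\ell^2+1)e^{\ell\gamma^2}}p\le16\,\ell^2e^{\ell\gamma^2}2^{-d}\le16\cdot2^{-d/4}.$$

The last step uses $e^{1/6}<2^{1/4}$. Averaging over $y$ shows that some choice of the $h^k$ has the stated property. ■

**Corollary 4.2** *For every $d\ge24$ and every $C\in(0,1)$,*

$$\Big\lfloor\min\Big\{\frac d{6\gamma^2},\ 2^{d/4}\Big\}\Big\rfloor\ \le\ d_{\rm eff}(d,C)\ \le\ K\min\Big\{\frac d{\gamma^2},\ 2^{13d}\Big\}.$$

**Proof:** A class of at most $2^d$ hypotheses has VC dimension at most $d$, and $16\cdot2^{-d/4}\le1/4$, so Theorem 4.1 gives the lower bound. If $\mathbb E\,\widehat{\mathrm{er}}\le1/4$, then Theorem 3.9 gives $\ell\le Kd\min\{\gamma^{-2},N_d^2\}$. Since $(32e)^2<2^{13}$, we have $dN_d^2\le K2^{13d}$. ■

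The construction also produces overfitting on independent examples. Draw the $h^k$ on a very large finite domain, and let $D$ have uniform inputs and coin-toss labels. The training inputs are distinct with probability close to one, and then the same calculation applies. For sample sizes in the range of Theorem 4.1 and large $d$, the training error is zero with high probability, while the true error is one half.

### 4.2 An exceptional sample size

**Theorem 4.3** *For every $C$, every $\ell\ge1$ and every $q\ge\ell+2$, there are a class of VC dimension two, a prior on it, and a distribution labelled by one of its members, with the following property. On exactly $\ell$ examples, with probability at least $1-\ell^2/q$, the Bayesian classifier has $\widehat{\mathrm{er}}=0$ and $\mathrm{er}=1-\ell/q$.*

**Proof:** Let the inputs be uniform on $\{1,\dots,q\}$ and let every label be $+1$. The class consists of the constant $+1$ and the functions $h_k$ that equal $+1$ only at $k$. It shatters every pair but no triple.

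Put $W=q-\ell+\ell/C$. Before normalisation, give each $h_k$ prior weight $1$, and give the constant the positive weight $C^\ell(W-1-1/C)$.

With probability at least $1-\ell^2/q$ the training inputs are distinct. In that case divide all posterior weights by $C^\ell$. The weight $w_k$ of $h_k$ is $1/C$ if $k$ is in the sample and $1$ otherwise, and these weights sum to $W$. The vote at $x$ is then a positive multiple of

$$(W-1-1/C)+w_x-(W-w_x)=2w_x-1-1/C.$$

This is positive on the sample and negative everywhere else. ■

### 4.3 Discussion of the examples

In Theorem 4.3 the evidence balances the prior at precisely the $\ell$-th example. Every vote is then close, and each training point is decided by its own label. Theorem 3.10 says that, for any prior and any distribution, such sample sizes are rare.

A binomial sample size equals $\ell$ with probability at least $1/(2\sqrt\ell)$. The example therefore shows that the rate $1/\sqrt\ell$ in (11) cannot be improved. It also rules out a version of (11) that holds with probability $1-\delta$ and depends only polylogarithmically on $1/\delta$.

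When $\gamma$ is bounded away from zero, Theorem 3.9 is sharp in $d$ as well as in $\ell$. Split the points into $d$ equal blocks, and take the uniform prior on functions that are constant on each block. The classifier predicts the majority label of each block, so its mean training error is $1/2-\Theta(\sqrt{d/\ell})$.

Three quantitative points remain open. We have not determined the constant in the exponent of Corollary 4.2, which lies between $1/4$ and $13$. We do not know whether the logarithm in (11) is needed. Finally, the factor $1/\gamma$ gives the right sample size at which memorising stops, but the gap may fall faster beyond that size than our bound shows.

## 5 Conclusions

A Bayesian classifier outputs a member of the convex hull of its base class, but it cannot use that hull freely. With voters of VC dimension $d$, the number of random labels it can memorise is of order $d/\gamma^2$, until this reaches a ceiling exponential in $d$. The margin $\gamma$ computed in [3] for one special prior thus governs the worst case over all priors. At the temperature recommended there, $\ell\gamma^2$ is close to one, and memorising is possible with $d$ about $4\log_2\ell$ and impossible with $d=o(\log\ell)$.

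This separates Bayesian classifiers from Adaboost, which can fit any amount of noise with voters of VC dimension two. For Adaboost, a small training error must be backed by other evidence, such as the margin. For a Bayesian classifier over a VC class, at all but a vanishing fraction of sample sizes, the training error is itself a consistent estimate of the true error.
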